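# Debiasing without Knowing the Propensities: A Sharp Threshold for Sparse Data under Low-Rank Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse propensity scoring removes selection bias when the propensities are known. When they are estimated from about $d$ ratings per user, their errors do not shrink as users are added. We determine when these errors can be kept out of the performance estimate. The ratings are arbitrary, the losses are bounded, and entries are observed independently. The unknown propensity matrix has bounded rank, entries of comparable size and delocalized singular vectors. There are order $n$ users and items, and the data is sparse: $d\le n^{\alpha}$ for a small constant $\alpha$.

The answer depends on the ratio $\sigma_{\min}^2/\sigma_{\max}$ formed from the nonzero singular values of the propensity matrix. If the ratio exceeds 1 by a fixed margin, polynomial-time weights give consistent evaluation even for bounded $d$. Once $\sigma_{\min}\ge C\log n$, they attain the known-propensity error bound, up to a constant, for evaluation and for learning over finite classes. If the ratio may fall below 1 by a fixed margin, every estimator has worst-case error of order at least $1/d$, already at rank two.

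## 1 Introduction

Users choose what they rate, so the average loss on observed ratings says little about the average loss on all ratings. Schnabel et al. (2016) corrected for this by dividing each observed loss by its propensity, the probability of observing it. The appeal of their approach is that it needs no model of the ratings. With known propensities of comparable size and about $N$ observations, its error is of order $N^{-1/2}$.

For self-selected ratings, the propensities $P$ must be replaced by estimates $\hat P$. The bound of Schnabel et al. (Theorem 5.2) then gains a bias term, the average of $|1-P_{ui}/\hat P_{ui}|$. A user's habits are visible only through that user's $d$ or so ratings, so this term is typically of order $d^{-1/2}$. On a large platform it dwarfs $N^{-1/2}$. Is this loss intrinsic to observational data?

We answer the question for sparse data and low-rank propensities, under the regularity conditions of Section 3.1. We do not try to make each weight accurate. We make its *expectation* accurate, and let the remaining noise average out over users and items. This yields four results.

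First, if $\sigma_{\min}^2/\sigma_{\max}\ge\theta>1$ and $\sigma_{\min}\ge C\log n$, the bias term disappears. Evaluation and empirical risk minimization (ERM) obey the known-propensity bound up to a constant. Second, for $\theta>1$ and a bounded number of ratings per user, the error is still at most $\exp(-c\log n/\log\log n)$. Third, the constant 1 is sharp: for every $\theta<1$ and rank at least two, the worst-case error is at least $c/d$. Fourth, the rate for bounded $d$ is optimal up to the constant in the exponent, and order $\log n$ ratings per user are necessary for the rate $N^{-1/2}$.

## 2 Related Work

Ma and Chen (2019) and Mao et al. (2021) estimate a propensity matrix with low-rank structure and plug it into a weighted loss. Their guarantees depend on the error of $\hat P$. Other work on informative missingness assumes structure in the ratings (Agarwal et al., 2021; Bhattacharya and Chatterjee, 2021; Jedra et al., 2023; Chen et al., 2026). Closest in aim are Abadie et al. (2024), who obtain parametric rates with a doubly robust estimator when both propensities and outcomes follow factor models. To our knowledge, neither the known-propensity rate nor consistency at bounded $d$ was available for arbitrary ratings under latent-factor selection.

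The obstacle is an incidental parameter problem (Neyman and Scott, 1948). Bias corrections of high order appear in Robins et al. (2008), Dhaene and Weidner (2023) and Bonhomme et al. (2024). Armstrong et al. (2022) show that weak factors bias panel regressions. We borrow unbiased estimation of polynomial approximations, and lower bounds by moment matching, from functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Perturbing propensities and outcomes together is the lower-bound device of Robins et al. (2009).

The condition $\sigma_{\min}^2>\sigma_{\max}$ is the Kesten–Stigum condition from community detection (Massoulié, 2014; Mossel et al., 2015; Bordenave et al., 2018). Weak recovery of low-rank factors above it is known (Stephan and Massoulié, 2022). We give a short proof of the version we need. It uses self-avoiding paths (Massoulié, 2014; Hopkins and Steurer, 2017) and the effect of a few revealed labels (Kanade et al., 2016). Our contribution is that weak recovery suffices to remove selection bias, and that the same threshold governs both problems.

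## 3 Performance Estimation with Unknown Propensities

As an example, give users and items hidden types $a_u,b_i\in\{\pm1\}$ in equal proportions, and let
$$P_{ui}=p\,(1+\epsilon a_ub_i).\tag{1}$$
Users favor items of their own type, which biases any loss that correlates with $a_ub_i$. For an $n\times n$ matrix with $d=np$, the singular values are $d$ and $\epsilon d$, so $\sigma_{\min}^2/\sigma_{\max}=\epsilon^2d$. When $\epsilon^2d$ is near 1, a user's observations leave that user's type quite uncertain. Nevertheless, $\epsilon^2d=1.01$ and $\epsilon^2d=0.99$ will lead to very different error rates.

### 3.1 The Model

There are $U$ users and $I$ items. The rating matrix $Y$ is fixed and arbitrary. Entry $(u,i)$ is revealed when $O_{ui}=1$, where the $O_{ui}$ are independent Bernoulli$(P_{ui})$ variables. A prediction $\hat Y$ has losses $\delta_{ui}\in[0,1]$, each computable from $\hat Y$ and $Y_{ui}$. Its risk is
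$$R(\hat Y)=\frac1{UI}\sum_{u,i}\delta_{ui}.$$
Fix constants $k$ and $K\ge1$, and assume $1/K\le U/I\le K$. For a density $p$, write
$$n=\sqrt{UI},\qquad d=np,\qquad N=n^2p.$$

**Definition 3.1 (Propensity Class).** $\mathcal P(\theta,\sigma)$ consists of the matrices $P$ such that:

1. $p/K\le P_{ui}\le Kp$ for all $u,i$.
2. $P$ has rank $k_0\le k$ and a singular value decomposition $P=\Phi\Sigma\Psi^\top/n$, where $\Phi^\top\Phi=\Psi^\top\Psi=n\,\mathrm{Id}_{k_0}$ and all entries of $\Phi,\Psi$ lie in $[-K,K]$.
3. Its nonzero singular values satisfy $\sigma_{\min}^2\ge\theta\,\sigma_{\max}$ and $\sigma_{\min}\ge\sigma$.

Condition 1 gives $d/K\le\sigma_{\max}\le Kd$. For $\theta>1$ we therefore take, without changing a nonempty class,
$$\max\{1,\sqrt{d/K}\}\le\sigma\le Kd.\tag{2}$$
The estimator knows the parameters of the class, but not $P$ or $k_0$. The relation between $P$ and $Y$ is unrestricted.

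### 3.2 Debiased Propensity Weights

Let $\theta>1$, and fix $f>0$ with $f_0:=1-5f>1/\theta$. Send each observed entry independently to at most one fold:

- to $O^{(0)}$ with probability $f_0$;
- to $O^{(t)}$ with probability $f_t=f2^{-t}$, for $1\le t\le T=\lceil\log_{32}n\rceil$;
- to each of $O^M,O^r,O^c,O^e$ with probability $f$.

**Features.** Section 5 uses $O^{(0)},\dots,O^{(T)}$ to find bounded matrices $A\in\mathbb R^{U\times k_0}$ and $B\in\mathbb R^{I\times k_0}$ that are weakly correlated with $\Phi$ and $\Psi$. Write $A_u,B_i$ for their rows, viewed as column vectors, and put
$$x_u=\frac1d\sum_iP_{ui}B_i,\qquad y_i=\frac1d\sum_uP_{ui}A_u,\qquad M=\frac{A^\top PB}{N}.$$
Whenever $M$ is invertible, a form of the skeleton decomposition (Goreinov et al., 1997) gives
$$P_{ui}/p=x_u^\top M^{-1}y_i.\tag{3}$$
This identity is exact however noisy the features are. We estimate the small matrix $M$ by $\hat M=A^\top O^MB/(fN)$.

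**Polynomial inverse.** For an integer $m$, define
$$q(z)=\frac1{2K}\sum_{j=0}^{m-1}\Big(1-\frac z{2K}\Big)^j,\qquad g(x,y)=q(x^\top\hat M^{-1}y).$$
Then $g(x_u,y_i)$ approximates $p/P_{ui}$.

**Weights.** Define a linear functional $\mathcal L_u$ on polynomials in $x$ by matching coefficients of $s\in\mathbb C^{k_0}$ in
$$\mathcal L_u(e^{s\cdot x})=\prod_i\Big(1+\frac{s\cdot B_i}{fd}\Big)^{O^r_{ui}}.$$
If the counts were Poisson, the right side would have mean $e^{s\cdot x_u}$. So $\mathcal L_u$ would evaluate every polynomial at $x_u$ without bias. Define $\mathcal L_i'$ on polynomials in $y$ in the same way, from $A$ and column $i$ of $O^c$. Our estimator is
$$w_{ui}=(\mathcal L_u\otimes\mathcal L_i')\,g,\qquad \hat R(\hat Y)=\frac1{fN}\sum_{u,i}O^e_{ui}\,w_{ui}\,\delta_{ui}.\tag{4}$$
If more than $k$ features are returned or $\hat M$ is singular, we set $w=0$. The weights may be negative and never use the ratings. We will have $m=O(\log n)$, so $g$ has only polylogarithmically many monomials.

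## 4 Guarantees for Evaluation and Learning

The rates involve the function
$$\Lambda(s)=\frac{\log n}{\log(1+(\log n)/s)}.$$
It is of order $\log n/\log\log n$ for $1\le s\le(\log n)^{0.99}$, and of order $s$ for $s\ge\log n$. Our main result is the following (proof in Appendix B).

**Theorem 4.1 (Error Bound under Unknown Propensities).** *Fix $k$, $K$, $\theta>1$ and $\eta\in(0,1)$. There are positive constants $\alpha,c,C,C_0,n_0$, and a choice of $m$ depending only on these parameters, $n$ and $\sigma$, with the following property. Let $n\ge n_0$, $2\le d\le n^\alpha$ and $P\in\mathcal P(\theta,\sigma)$. Let $Y$ be arbitrary, and let $\mathcal H$ be a fixed finite set of predictions with losses in $[0,1]$. The weights (4) are computable in polynomial time, and with probability at least $1-\eta$:*

*(a) If $\sigma\ge C_0\log n$, then*
$$\max_{\hat Y\in\mathcal H}|\hat R(\hat Y)-R(\hat Y)|\le C\sqrt{\frac{\log(2|\mathcal H|)}{N}}.$$

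*(b) If $\sigma<C_0\log n$ and $\log|\mathcal H|\le\sqrt n$, then*
$$\max_{\hat Y\in\mathcal H}|\hat R(\hat Y)-R(\hat Y)|\le Ce^{-c\Lambda(\sigma)}.$$

*In either case, the minimizer of $\hat R$ over $\mathcal H$ has excess risk at most twice the stated bound.*

Up to a constant, part (a) is what Bernstein's inequality gives for inverse propensity scoring with the true $P$. By (2), it applies to every matrix in the class once $d\ge KC_0^2\log^2n$. For well-conditioned propensities, meaning $\sigma\asymp d$, a large constant times $\log n$ ratings per user suffice. Part (b) gives consistency even when $d$ stays bounded.

## 5 Feature Estimation for Observational Data

It remains to find $A$ and $B$. We describe the user side, and treat items symmetrically.

**Expansion.** View $O^{(0)}$ as a bipartite graph. For a constant even $\ell$, let $W_{uv}$ count the self-avoiding paths of length $\ell$ between users $u$ and $v$. Mark a small random fraction of the users as seeds. Let $\mathcal V_0$ be the span of the seed columns of $W$.

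**Shrinking.** In round $t$, project $O^{(t)}/f_t$ onto the current user and item subspaces. Keep the singular directions whose singular values exceed a threshold $\tau_t$. After $T$ rounds, take orthonormal bases, multiply them by $\sqrt n$, and set large entries to zero.

If the seeds' latent factors were known, propagating them along paths would give vectors correlated with $\Phi$. Those vectors lie in $\mathcal V_0$ whether or not we know them. Since $\mathcal V_0$ has small dimension, it retains little of the noise in fresh data. Appendix A specifies the constants and proves the following.

**Proposition 5.1 (Weakly Correlated Features).** *Under the assumptions of Theorem 4.1, with probability at least $1-\eta/2$, this procedure returns $A$ and $B$ with $k_0$ columns and entries bounded by $C$, such that*
$$G_A=A^\top\Phi/n\quad\text{and}\quad G_B=\Psi^\top B/n$$
*have all singular values at least $c$.*

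## 6 Limits of Debiasing

The next two results (proofs in Appendix C) concern a single prediction with binary losses. They hold for all estimators, including those that inspect the observed losses and use unlimited computation.

### 6.1 What happens below the threshold?

**Theorem 6.1 (Error Floor).** *Let $k\ge2$, $K\ge4$ and $0<\theta<1$. There is $c>0$ such that the following holds for all large $n$, all $2\le d\le\sqrt n$ and all $\sigma\le\sqrt{\theta d}$. For every estimator, there are $P\in\mathcal P(\theta,\sigma)$ and $\delta\in\{0,1\}^{U\times I}$ for which $|\hat R-R|\ge c/d$ with probability at least $0.4$.*

The hard instances are those of example (1). The statement concerns the worst case over the class, and does not say that every matrix below the threshold is hard.

### 6.2 How many ratings per user are needed above it?

**Theorem 6.2 (Cost of Sparsity).** *Let $K\ge4$. There are $c,C>0$ such that the following holds for all large $n$, all $2\le d\le\sqrt n$ and all $\theta,\sigma\le d$. For every estimator, there are a rank-one $P\in\mathcal P(\theta,\sigma)$ and $\delta\in\{0,1\}^{U\times I}$ for which, with probability at least $0.4$,*
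$$|\hat R-R|\ge c\big(N^{-1/2}+e^{-C\Lambda(d)}\big).$$

In particular, the rate $N^{-1/2}$ is unattainable when $d=o(\log n)$. For well-conditioned propensities in the range of Theorems 4.1 and 6.2, the minimax error is $N^{-1/2}+e^{-\Theta(\Lambda(d))}$ up to constants.

The table lists the minimax errors for $k\ge2$ and $K\ge4$ when only the ratio $\theta$ is constrained.

| Ratings per user | Fixed $\theta<1$ | Fixed $\theta\in(1,2]$ |
|---|---|---|
| $2\le d\le(\log n)^{0.99}$ | at least $c/d$ | $\exp(-\Theta(\log n/\log\log n))$ |
| $C\log^2n\le d\le n^\alpha$ | at least $c/d$ | $\Theta(N^{-1/2})$ |

## 7 Conclusions

In the sparse low-rank model studied here, debiasing needs neither accurate propensities nor a rating model. It suffices that every factor driving selection lies above the Kesten–Stigum threshold, and no smaller threshold works for the whole class.

We have not settled the critical case $\theta=1$ or the dense regime. For factors just above the threshold, the number of ratings per user needed for the rate $N^{-1/2}$ is located only between $\log n$ and $\log^2n$. The constants are not optimized, and we have not tested the estimator empirically.

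## Appendix A: Proof of Proposition 5.1

In Appendices A and B, the constants $c,C$ depend only on $k,K,\theta,\eta$ and may change between lines. We take $\alpha\le1/12$ and $n$ large.

**Dependence between folds.** Condition on some earlier folds of total probability $F$. An entry not seen in them lies in a new fold of probability $f'$ with probability $f'P_{ui}/(1-FP_{ui})$. An entry already seen does not. Hence the new fold, divided by $f'$, has conditionally independent entries with variances at most $Cp/f'$ and mean $P+\Xi$, where
$$|\Xi_{ui}|\le Cp^2+Kp\,\mathbf 1\{(u,i)\text{ already seen}\},\qquad \mathbb E\|\Xi\|_F^2\le Cpd^2.\tag{5}$$

Say that a subspace $\mathcal V\subseteq\mathbb R^U$ has *overlap* $\beta$ if $\|\Pi_{\mathcal V}v\|\ge\beta\|v\|$ for every $v$ in the column space of $P$. Here $\Pi_{\mathcal V}$ is the orthogonal projection. For items, use the row space.

**Lemma A.1 (Expansion).** *There is $\beta>0$ with the following property. For every fixed $\gamma\in(0,1)$, one can choose $\ell$ and $\alpha$ so that, for large $n$, $\mathcal V_0$ has dimension at most $\gamma n$ and overlap $\beta$ with probability at least $1-\eta/8$.*

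The point is that $\beta$ does not depend on $\gamma$.

*Proof.* Make each user a seed with probability $\gamma'=\gamma/(2K)$. The dimension bound then holds with probability $1-o(1)$. Choose an even $\ell$ with $(f_0\theta)^{-\ell}\le\gamma'$, and take $\alpha<1/(2\ell)$.

Let $Q$ be the expected adjacency matrix of the bipartite graph, so $\|Q\|=f_0\sigma_{\max}$. Stack a column of $\Phi$ on the matching column of $\Psi$. This gives an eigenvector $\varphi$ of $Q$ with entries bounded by $K$ and eigenvalue $\lambda\ge f_0\sigma_{\min}$. We have $\|Q\|/\lambda^2\le1/(f_0\theta)<1$, and so $\lambda>1$. Define $\psi\in\mathcal V_0$ by
$$\psi_u=\frac1{\gamma'\lambda^\ell}\sum_{v\text{ seed}}W_{uv}\varphi_v.$$

We expand its first two moments as sums over paths. A pattern with $e\le2\ell$ factors of $Q$ and at most $e-1$ freely chosen vertices contributes $O_{\ell,\gamma}(d^{2\ell}/n)=o(1)$. There are boundedly many patterns. This has three consequences, each uniform in the users involved.

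(i) Dropping self-avoidance in the sum for $\mathbb E\psi_u$ adds only such patterns. So $\mathbb E\psi_u=\lambda^{-\ell}(Q^\ell\varphi)_u+o(1)=\varphi_u+o(1)$.

(ii) Let $u\ne u'$. Vertex-disjoint paths from $u$ and $u'$ contribute independently. Intersecting paths form a connected graph with two fixed vertices, which has more edges than free vertices. The corresponding products of means are negligible by the same count. So $\operatorname{Cov}(\psi_u,\psi_{u'})=o(1)$.

(iii) Two paths from the same $u$ contribute negligibly unless their union is a tree. In that case they agree for $j$ steps and are disjoint afterwards. Dropping distinctness of the vertices, and using $Q\varphi=\lambda\varphi$ on both branches, gives
$$\mathbb E\psi_u^2=\sum_{j<\ell}\lambda^{-2j}\sum_z(Q^j)_{uz}\varphi_z^2+\frac{\lambda^{-2\ell}}{\gamma'}\sum_z(Q^\ell)_{uz}\varphi_z^2+o(1).$$
Since $\mathbf 1^\top Q^j\mathbf 1\le(U+I)\|Q\|^j$, summing over $u$ yields
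$$\mathbb E\|\psi\|^2\le K^2(U+I)\Big(\sum_{j\ge0}(f_0\theta)^{-j}+1\Big)+o(n)\le Cn,$$
with $C$ independent of $\gamma$.

Let $Z$ have these $k_0$ vectors $\psi$ as columns. By (i)–(iii) and Chebyshev's inequality, $\Phi^\top Z/n\to\mathrm{Id}$ in probability. By Markov's inequality, $\|Z\|_F\le C\sqrt n$ with probability at least $1-\eta/16$. For a unit vector $v$, we then have $Zv\in\mathcal V_0$, $\langle\Phi v,Zv\rangle\ge n/2$ and $\|Zv\|\le C\sqrt n$. This gives overlap $1/(2C)$. ∎

**Shrinking.** Put
$$s_0=\tfrac14\beta^2\sqrt{d/K},\qquad\tau_t=s_02^{-t-2},\qquad\gamma_t=\gamma16^{-t}.$$
For $t\le T$ we have $\gamma_tn\ge\gamma n^{1/5}/16\ge\max\{d^2,2k\}$. We show inductively that, after round $t$, both subspaces have dimension at most $\gamma_tn$ and overlap $\beta\prod_{j=1}^t(1-2^{-j-1})\ge\beta/2$.

Let $\Pi,\Pi'$ be the user and item projections before round $t$. Write
$$\Pi O^{(t)}\Pi'/f_t=S+E,\qquad S=\Pi P\Pi'.$$
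By the overlaps, $S$ has rank $k_0$ and nonzero singular values at least $s_0$. Its column space is the image under $\Pi$ of that of $P$. Let $\Pi_L,\Pi_R$ project onto the column and row spaces of $S$.

Consider a matrix with independent centered entries of variance at most $v$. Compressing it by projections of ranks $a$ and $b$ leaves expected squared Frobenius norm at most $abv$. Together with (5), and restricting to the event that earlier rounds succeeded, this gives
$$\frac{\mathbb E\|E\|_F^2}{\tau_t^2}\le C8^t\gamma_{t-1}^2n,\qquad\frac{\mathbb E\|E\Pi_R\|_F^2+\mathbb E\|\Pi_LE\|_F^2}{\tau_t^2}\le C8^t\gamma_{t-1},\tag{6}$$
with $C$ independent of $\gamma$. So, except with probability $C\gamma2^{-t}$,
$$\|E\|_F^2\le\tau_t^2\gamma_tn/2,\qquad\|E\Pi_R\|\le\tau_t,\qquad\|\Pi_LE\|\le\tau_t.$$
By Weyl's inequality, at most $k_0+\|E\|_F^2/\tau_t^2\le\gamma_tn$ singular values of $S+E$ exceed $\tau_t$. This is the dimension bound.

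Let $\Pi_+$ be the new user projection. Since $S=(S+E)\Pi_R-E\Pi_R$, we have $\|(\mathrm{Id}-\Pi_+)S\|\le2\tau_t$. Thus $\Pi_+$ preserves at least a fraction $1-2\tau_t/s_0=1-2^{-t-1}$ of the norm of every vector in the column space of $S$. As $\Pi_+=\Pi_+\Pi$, the overlap bound follows. The item side is symmetric.

In round $T$, the first bound in (6) is at most $C\gamma^2$, because $32^T\ge n$. So, except with that probability, $\|E\|_F<\tau_T$ and the final dimensions are at most $k_0$. Positive overlap forces them to equal $k_0$. Choose $\gamma$ so that all failures in the shrinking rounds total at most $\eta/4$.

Finally, let $A^0$ be $\sqrt n$ times an orthonormal basis of the last user subspace. The singular values of $(A^0)^\top\Phi/n$ are at least $\beta/2$. Zeroing the entries of $A^0$ that exceed $L$ in absolute value changes each entry of this matrix by at most $K/L$. Taking $L=4kK/\beta$ leaves singular values at least $\beta/4$. The same construction gives $B$. ∎

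## Appendix B: Proof of Theorem 4.1

We work on the event of Proposition 5.1.

### B.1 The polynomial

From the definitions,
$$x_u^\top=\Phi_u^\top\Sigma G_B/d,\qquad y_i=G_A\Sigma\Psi_i/d,\qquad M=G_A\Sigma G_B/d.$$
This proves (3). It also shows that $x_u^\top M^{-1}=\Phi_u^\top G_A^{-1}$ and $M^{-1}y_i=G_B^{-1}\Psi_i$ have norm at most $C$, and that $\|M^{-1}\|\le Cd/\sigma$.

By (5), each entry of $\hat M$ has conditional variance at most $C/N$, and conditional bias of expected size at most $Cp\le N^{-1/2}$. So $\|\hat M-M\|\le CN^{-1/2}$ except with probability $\eta/10$. By (2), $\|M^{-1}\|\,\|\hat M-M\|=o(1)$, so the three norm bounds also hold for $\hat M$. The identity $\hat M^{-1}-M^{-1}=M^{-1}(M-\hat M)\hat M^{-1}$ now gives
$$|x_u^\top\hat M^{-1}y_i-P_{ui}/p|\le CN^{-1/2}.$$
From here on, condition on the seeds and the folds used so far.

For complex $z$ within $1/(2K)$ of $[1/K,K]$, we have $|1-z/(2K)|\le1-1/(4K^2)$. Hence $|q(z)|\le2K$ and $|zq(z)-1|\le e^{-m/(4K^2)}$. It follows that
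$$|(P_{ui}/p)\,g(x_u,y_i)-1|\le e^{-m/(4K^2)}+CN^{-1/2}.\tag{7}$$

Move the coordinates of $x_u$ and $y_i$ by complex amounts of size at most $r_1$ and $r_2$. This changes $x^\top\hat M^{-1}y$ by at most $C(r_1+r_2+r_1r_2d/\sigma)$. Fix a small constant $c_0$ and put
$$r=c_0\sqrt{\sigma/(Kd)}\le c_0.$$
Then $|g|\le2K$ for each of the radii $(r_1,r_2)=(c_0,0)$, $(0,c_0)$ and $(r,r)$. Expand
$$g(x,y)=\sum_{|\mu|,|\nu|<m}g^{ui}_{\mu\nu}(x-x_u)^\mu(y-y_i)^\nu$$
over multi-indices. Cauchy's estimates give
$$|g^{ui}_{\mu0}|\le2Kc_0^{-|\mu|},\qquad|g^{ui}_{0\nu}|\le2Kc_0^{-|\nu|},\qquad|g^{ui}_{\mu\nu}|\le2Kr^{-|\mu|-|\nu|}.\tag{8}$$

### B.2 One row

Until Section B.5, replace $O^r,O^c,O^e$ by independent arrays of independent Poisson$(fP_{ui})$ counts. Define
$$X_{u\mu}=\mathcal L_u\big((x-x_u)^\mu\big),\qquad S_u(\rho)=\sum_{0<|\mu|<m}|X_{u\mu}|\,\rho^{-|\mu|},$$
$$D_u=\sum_iO^r_{ui},\qquad e_u=\Big\|\frac1{fd}\sum_iO^r_{ui}B_i-x_u\Big\|_1.$$
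Primes denote the same quantities for columns. Note that $X_{u0}=1$.

**Lemma B.1 (Size of the Corrections).** *For any values of the counts,*
$$S_u(\rho)\le\sum_{j=1}^m\Big[\frac{C(e_u+\sqrt{jD_u}/d)}{\rho}\Big]^j.\tag{9}$$
*For Poisson counts, $\mathbb EX_{u\mu}=0$ when $\mu\ne0$, and*
$$\|S_u(\rho)\|_{L^2}\le\sum_{j=1}^m\Big[\frac{C\sqrt{j/d}}{\rho}\Big]^j.\tag{10}$$

*Proof.* The variable $X_{u\mu}$ is $\mu!$ times the coefficient of $s^\mu$ in
$$G(s)=e^{-s\cdot x_u}\prod_i\big(1+s\cdot B_i/(fd)\big)^{O^r_{ui}}.$$
Let $j=|\mu|$, so $\mu!\le j^j$. Suppose every coordinate of $s$ has modulus $h$. The inequality $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$ gives
$$|G(s)|\le\exp(he_u+Ch^2D_u/d^2).$$
Apply Cauchy's estimate with $h=j/(e_u+\sqrt{jD_u}/d)$. (If this denominator vanishes, then $G\equiv1$.) There are at most $k^j$ multi-indices of size $j$, so (9) follows.

The Poisson generating function gives $\mathbb EG(s)=1$ and
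$$\mathbb E|G(s)|^2=\exp\Big(\sum_ifP_{ui}\,|s\cdot B_i|^2/(fd)^2\Big)\le e^{Ch^2/d}.$$
Cauchy's integral formula gives the zero means. With Minkowski's inequality and $h=\sqrt{jd}$, it also gives (10). ∎

### B.3 Choosing the degree

Bernstein's inequality gives
$$\Pr(e_u>z)\le2k\exp(-cd\min\{z^2,z\}).\tag{11}$$
Call a row *typical* if
$$D_u\le C_1(d+\log n)\quad\text{and}\quad e_u\le C_1\Big(\sqrt{\tfrac{\log n}d}+\tfrac{\log n}d\Big),$$
and likewise for columns. For a suitable $C_1$, each row or column is typical with probability at least $1-n^{-10}$.

Suppose $m\le5K^2\log n$ and $\rho\ge r$. Since $d\ge\sigma/K$, every bracket in (10), and every bracket in (9) for a typical row, is at most
$$b=C_2\Big(\sqrt{\tfrac{\log n}\sigma}+\tfrac{\log n}\sigma\Big).$$
Choose $C_2$ so that this remains true when $C_1$ is doubled.

*Case (a).* Take $m=\lceil4K^2\log n\rceil$. Take $C_0\ge K$ so large that $b\le1/2$. Then $d\ge\log n$. For typical rows and $\rho\ge r$, (9) gives
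$$S_u(\rho)\le\min\{1,\;C(e_u+d^{-1/2})/\rho\}.$$
Typical rows have $e_u\le2C_1$, and in this range (11) is a sub-Gaussian tail. Writing $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and using (10) for the second bound, we get
$$\|S_u(\rho)\mathbf 1\{u\text{ typical}\}\|_{\psi_2}\le\frac{C}{\rho\sqrt d},\qquad\|S_u(r)\|_{L^2}\le\frac C{\sqrt\sigma}.\tag{12}$$

*Case (b).* Here $(\log n)/\sigma\ge1/C_0$. Therefore $1+b\le(1+(\log n)/\sigma)^C$ and $\Lambda(\sigma)\le C\log n$. Also $\Lambda(\sigma)\to\infty$, because $\sigma\ge1$. Take $m=\lceil c_1\Lambda(\sigma)\rceil$, with $c_1$ so small that $m\le\log n$ and $(1+b)^m\le n^{1/20}$. Then $S_u(r)\le n^{1/20}$ for typical rows, and $\|S_u(r)\|_{L^2}\le n^{1/20}$.

By (8), $|w_{ui}|\le2K(1+S_u(r))(1+S_i'(r))$. So, when all rows and columns are typical,
$$\|w\|_\infty\le8K\ \text{ in case (a)},\qquad\|w\|_\infty\le8Kn^{1/10}\ \text{ in case (b)}.\tag{13}$$

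### B.4 Summing over the matrix

Write $w_{ui}=g(x_u,y_i)+w^c_{ui}+w^r_{ui}$, where
$$w^c_{ui}=\sum_{\nu\ne0}g^{ui}_{0\nu}X'_{i\nu},\qquad w^r_{ui}=\sum_{\mu\ne0}\sum_\nu g^{ui}_{\mu\nu}X_{u\mu}X'_{i\nu}.$$
Fix a prediction and put $\omega_{ui}=\delta_{ui}P_{ui}/N\le K/n^2$. Let $Z_u=\sum_i\omega_{ui}w^r_{ui}$ and $Z_i'=\sum_u\omega_{ui}w^c_{ui}$. Then
$$\hat R-R=\Big(\hat R-\sum\omega_{ui}w_{ui}\Big)+\sum_uZ_u+\sum_iZ_i'+\Big(\sum\omega_{ui}g(x_u,y_i)-R\Big).\tag{14}$$
The last term is bounded by the right side of (7).

The $Z_i'$ are independent and centered. Given $O^c$, so are the $Z_u$. With $\bar S$ the average of $S_i'(r)$ over items, (8) gives
$$|Z_i'|\le\frac CnS_i'(c_0),\qquad|Z_u|\le\frac Cn\big(S_u(c_0)+\bar S\,S_u(r)\big).$$
In case (a), $\bar S\le C/\sqrt\sigma$ except with probability $\eta/10$, by (12). In case (b), $\bar S\le n^{1/20}$ when all columns are typical. These events do not depend on the prediction.

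Multiply each $Z_u$ and $Z'_i$ by the indicator that its row or column is typical. With probability $1-o(1)$, this changes nothing for any prediction. By Cauchy–Schwarz and the $L^2$ bounds, it shifts the mean of each sum by at most $n^{-4}$. Put $t=\log(60|\mathcal H|/\eta)$.

*Case (a).* By (12), each truncated summand has sub-Gaussian norm at most
$$\frac Cn\Big(\frac1{\sqrt d}+\frac1\sigma\Big)\le\frac C{n\sqrt d},$$
where the last step uses (2). So each of the two sums is at most $C\sqrt{t/N}$ in absolute value, except with probability $2e^{-t}$.

Given the weights, Bernstein's inequality bounds the first term of (14) by $C\|w\|_\infty(\sqrt{t/N}+t/N)$, except with probability $2e^{-t}$. For $t\le N$, a union bound over $\mathcal H$ proves (a) for Poisson counts. For $t>N$ the claim is immediate: by (13), $|\hat R|\le C$ for every prediction once $\sum O^e_{ui}\le2KN$, which has probability $1-o(1)$.

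*Case (b).* The truncated summands are bounded by $Cn^{-9/10}$, and $t\le C\sqrt n$. Hoeffding's and Bernstein's inequalities bound the first three terms of (14) by $Cn^{1/10}\sqrt{t/n}\le Cn^{-3/20}$, with the same failure probabilities. Since $\Lambda(\sigma)\le C\log n$, both this bound and (7) are at most $Ce^{-c\Lambda(\sigma)}$.

### B.5 Returning to Bernoulli observations

Consider one entry. If it was not seen in the earlier folds, its three actual indicators are within total variation $O(p^2)$ of three independent Poisson$(fP_{ui})$ counts. If it was seen, which has probability $O(p)$, the distance is $O(p)$. We can therefore couple the actual folds with Poisson arrays that are independent of the earlier folds. Under this coupling, entries mismatch independently, each with probability $O(p^2)$.

Except with probability $\eta/10+o(1)$, all of the following hold:

- There are at most $Cd^2$ mismatched entries.
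- No two of them share a row or column. The expected number of such pairs is $O(d^4/n)$.
- No Poisson count exceeds 2.
- Every row and column of either version of $O^e$ sums to at most $C(d+\log n)$.

Passing to the actual folds thus changes each $D_u$ by at most 2 and each $e_u$ by at most $C/d$, and likewise for columns. All rows and columns remain typical with $C_1$ doubled. Since (9) holds for any counts, (13) holds for the actual weights too.

The two versions of $\hat R$ differ only in rows and columns that contain a mismatch. For every prediction, their difference is at most
$$Cd^2(d+\log n)\,n^{1/10}/N\le N^{-1/2}.$$
The failure probabilities total at most $\eta/2+4\eta/10+o(1)\le\eta$. The excess-risk statement follows by applying the uniform bound to the minimizers of $\hat R$ and of $R$.

The computation consists of enumerating paths of constant length, $O(\log n)$ singular value decompositions, and arithmetic on polynomials of degree $O(\log n)$ in at most $2k$ variables. This takes polynomial time. ∎

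## Appendix C: Proofs of the Lower Bounds

We use Le Cam's method with two priors on $(P,\delta)$. Suppose the two laws of the data are within total variation $0.1$. Suppose also that, with probability $1-o(1)$ under each prior, $P$ lies in the class and $R$ is within $o(\Delta)$ of a value determined by that prior, the two values being $\Delta$ apart. Then every estimator errs by at least $\Delta/3$, with probability at least $0.45-o(1)$, on some fixed instance in the class.

### C.1 Proof of Theorem 6.1

Fix $\vartheta\in(\theta,1)$ and let $\epsilon^2=\vartheta/d\le1/2$. Draw $P$ from (1) with independent uniform signs $a_u,b_i$.

With probability $1-o(1)$, the vectors $a$ and $b$ have correlation $o(1)$ with the constant vectors. The singular values of $P$ are then $(1+o(1))d$ and $(1+o(1))\epsilon d$. Its unit singular vectors have entries at most $(\sqrt2+o(1))/\sqrt{\min\{U,I\}}\le K/\sqrt n$. Hence $P\in\mathcal P(\theta,\sigma)$.

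Let $\tau=\pm c_2/\sqrt d$ for a small $c_2$. Given $a$ and $b$, draw independent signs $Y_{ui}$ with
$$\mathbb EY_{ui}=\frac{\tau a_ub_i}{1+\epsilon a_ub_i}=\frac{\tau(a_ub_i-\epsilon)}{1-\epsilon^2},$$
and set $\delta=(1+Y)/2$. Then
$$R=\frac12-\frac{\tau\epsilon}{2(1-\epsilon^2)}+O_P(1/n).$$
The two signs of $\tau$ thus give values at least $c/d$ apart.

Take as reference the law under which each entry is observed independently with probability $p$ and carries a fair sign. Given $a$ and $b$, the likelihood ratio of one entry is $1+a_ub_i\zeta_\tau$. Here $\zeta_\tau=\epsilon+\tau Y_{ui}$ if the entry is observed, and $\zeta_\tau=-p\epsilon/(1-p)$ otherwise. Under the reference law,
$$\mathbb E\zeta_\tau=0,\qquad\mathbb E\zeta_\tau\zeta_{\pm\tau}=\kappa_\pm:=\frac{p\epsilon^2}{1-p}\pm p\tau^2.$$
The likelihood ratios $L_+,L_-$ of the two mixtures therefore satisfy
$$\mathbb E(L_+-L_-)^2=2F(\kappa_+)-2F(\kappa_-),\qquad F(\kappa)=\mathbb E\prod_{u,i}(1+\kappa a_ub_i).$$
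The polynomial $F$ has nonnegative coefficients, so it is convex on $[0,\infty)$. For $0\le\kappa<1/n$,
$$F(\kappa)\le\mathbb Ee^{\kappa(\sum a_u)(\sum b_i)}\le\mathbb Ee^{\kappa^2I(\sum a_u)^2/2}\le(1-\kappa^2n^2)^{-1/2}.$$
Now $n\kappa_\pm=\vartheta\pm c_2^2+o(1)$. With $\kappa_*=(1+\vartheta)/(2n)$, convexity gives
$$F(\kappa_+)-F(\kappa_-)\le\frac{\kappa_+-\kappa_-}{\kappa_*-\kappa_+}F(\kappa_*)\le Cc_2^2.$$
For small $c_2$, the total variation distance is at most $0.1$. ∎

### C.2 Proof of Theorem 6.2

First take $P\equiv p$ and independent Bernoulli$(1/2\pm c_3N^{-1/2})$ losses. The Kullback–Leibler divergence between the two data laws is $O(c_3^2)$, and $R$ fluctuates by $O_P(1/n)=o_P(N^{-1/2})$. A small $c_3$ gives the lower bound $cN^{-1/2}$.

For the second term, let $m=\lceil18K\Lambda(d)\rceil$. Draw independent user types $t_u=j/m$ with probability $\binom mj2^{1-m}$. The first prior uses the even $j\le m$, and the second the odd $j\le m$. Their moments agree up to order $m-1$.

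Set $P_{ui}=p(1+t_u)$. This matrix has rank one and singular value at least $d$, and it lies in the class. Given the types, draw independent binary losses with $\Pr(\delta_{ui}=0)=1/(2(1+t_u))$. By the finite-difference formula for $1/(1+t)$, the two means of $R$ differ by
$$2^{-m}\frac{m!\,m^{-m}}{\prod_{j=1}^m(1+j/m)}\ge(4e)^{-m}.$$
Under either prior, $R$ fluctuates by $O_P(n^{-1/2})$.

An entry in a row of type $t$ shows loss 1 with probability $p(1/2+t)$, and loss 0 with probability $p/2$. Relative to type 0, the row has likelihood ratio $\prod_i(1+t\zeta_i)$, where the $\zeta_i$ are independent and centered with variance at most $3p$. The coefficients of the powers $t^j$ are orthogonal, with second moments at most $(3pI)^j/j!$. Moment matching removes all terms with $j<m$. So the squared $L^2$ distance between the two mixed likelihood ratios is at most
$$\sum_{j\ge m}\frac{(3Kd)^j}{j!}\le\sum_{j\ge m}\Big(\frac{9Kd}m\Big)^j.$$
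Put $x=(\log n)/d$. Since $\Lambda(d)/d=x/\log(1+x)\ge\sqrt{1+x}$, we have $9Kd/m\le\frac12(1+x)^{-1/2}$. The sum is therefore at most $(1+x)^{-m/2}\le n^{-9K}$. Adding over the $U$ rows, the total variation distance is $o(1)$.

If $(4e)^{-m}\ge n^{-1/4}$, the fluctuations of $R$ are negligible and we obtain the lower bound $c(4e)^{-m}$. Otherwise $(4e)^{-4m}\le1/n\le N^{-1/2}$, and the first bound already covers the second term. Since $m\le19K\Lambda(d)$, the theorem follows. ∎

## References

Abadie, A., Agarwal, A., Dwivedi, R., and Shah, A. Doubly robust inference in causal latent factor models. Preprint, 2024.

Agarwal, A., Dahleh, M., Shah, D., and Shen, D. Causal matrix completion. arXiv:2109.15154, 2021.

Armstrong, T., Weidner, M., and Zeleneev, A. Robust estimation and inference in panels with interactive fixed effects. Preprint, 2022.

Bhattacharya, S. and Chatterjee, S. Matrix completion with data-dependent missingness probabilities. arXiv:2106.02290, 2021.

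Bonhomme, S., Jochmans, K., and Weidner, M. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.

Bordenave, C., Lelarge, M., and Massoulié, L. Nonbacktracking spectrum of random graphs. *Annals of Probability*, 2018.

Chen, X., Niu, X., Xu, G., and Zhu, J. Noisy matrix completion under informative missingness. arXiv:2610.04859, 2026.

Dhaene, G. and Weidner, M. Approximate functional differencing. *SERIEs*, 2023.

Goreinov, S., Tyrtyshnikov, E., and Zamarashkin, N. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 1997.

Hopkins, S. and Steurer, D. Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*, 2017.

Jedra, Y., Mann, S., Park, C., and Shah, D. Exploiting observation bias to improve matrix completion. arXiv:2306.04775, 2023.

Kanade, V., Mossel, E., and Schramm, T. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 2016.

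Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

Ma, W. and Chen, G. H. Missing not at random in matrix completion. arXiv:1910.12774, 2019.

Mao, X., Wong, R. K. W., and Chen, S. X. Matrix completion under low-rank missing mechanism. *Statistica Sinica*, 2021.

Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

Mossel, E., Neeman, J., and Sly, A. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.

Neyman, J. and Scott, E. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

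Schnabel, T., Swaminathan, A., Singh, A., Chandak, N., and Joachims, T. Recommendations as treatments: Debiasing learning and evaluation. *ICML*, 2016.

Stephan, L. and Massoulié, L. Non-backtracking spectra of weighted inhomogeneous random graphs. *Mathematical Statistics and Learning*, 2022.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
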